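\documentclass[aps,prd,onecolumn,11pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Price of Gaussian Noise:\\ A Sharp Speed--Accuracy Law for the Discrete Langevin Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The discrete Langevin machine approaches a Boltzmann distribution in a limit in which its neurons stop flipping. We determine the best trade-off for untruncated Gaussian noise, allowing an extra random bias that takes $N$ values and is redrawn at every update. The original architecture has $N=1$. For fixed $N$ and a fixed input range, the least error in the log-odds of a neuron with flip probabilities at least $1/T$ is asymptotic to a constant times $(\log T)^{-(4N-1)}$. The constant is given by an equilibrium of $2N$ logarithmic charges. The zero-field Ising model on a $d$-regular graph can be sampled exactly, at nearly the Metropolis flip rate, if $d\le 4N-2$. If $d\ge4N-1$, and the graph has girth at least five or is a hypercubic lattice of dimension at least three, every machine with nearest-neighbor weights needs $\exp[\Omega(\varepsilon^{-1/(4N-1)})]$ sweeps per flip to reach error $\varepsilon$, whether or not it is reversible. This exponent is attained on each fixed graph. On the cubic lattice the original architecture is therefore exponentially slow in $\varepsilon^{-1/3}$, while one auxiliary neuron per site makes it exact.
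\end{abstract}
\maketitle

\section{Introduction}

Neuromorphic hardware provides weighted sums, thresholds and approximately Gaussian noise. A Boltzmann machine needs a logistic activation function. This mismatch is a recurring issue in neural sampling~\cite{Petrovici,Jordan,Dold}, and fitting one curve to the other leaves a residual error~\cite{Jordan}. Kades and Pawlowski~\cite{KP} showed that a strong self-interaction removes the error in a limit. Their sign-dependent discrete Langevin machine ($\mathrm{LM}^2$) updates a neuron $z_i\in\{0,1\}$ by
\begin{equation}\label{eq:KP}
z_i'=\Theta\Big[\frac{2z_i-1}{\sqrt\epsilon}+\frac{\sqrt\epsilon}{2\lambda_\epsilon}\,m+\tilde\eta\Big],\qquad
\lambda_\epsilon=\frac{\sqrt\epsilon\,\Phi'(-1/\sqrt\epsilon)}{\Phi(-1/\sqrt\epsilon)} .
\end{equation}
Here $m=\sum_jW_{ij}z_j+b_i$ is the input (their $-m_i$), $\Theta$ is the Heaviside function, and $\tilde\eta$ is standard Gaussian with distribution function $\Phi$. They estimate the violation of detailed balance by $\mathcal O(\epsilon m^3)$. The flip probability, however, is only about $e^{-1/(2\epsilon)}$. They counter this by truncating the noise, which requires a source conditioned on a far tail.

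The present work keeps the noise Gaussian and asks how much slowing down is unavoidable. We release all parameters in~\eqref{eq:KP} and also allow a freshly drawn random bias with $N$ values. For fixed $N$ and inputs $|m|\le M$, the least error in the log-odds at flip probabilities at least $1/T$ turns out to be
\begin{equation}\label{eq:law}
\delta_N(M,T)=\left(\frac{8}{(4N-1)!\,Z_N}+o(1)\right)\left(\frac{M}{16\log T}\right)^{4N-1},\qquad T\to\infty ,
\end{equation}
where $Z_N$ is determined by an electrostatic problem. For $N=1$ this shows that retuning the $\mathrm{LM}^2$ gains asymptotically a factor of four and no more. Each further noise level raises the exponent by four.

A bound for one neuron need not hold for a network, where the errors of different neurons might cancel. We show that they cannot cancel for the zero-field Ising model with nearest-neighbor weights on regular graphs whose neighborhoods overlap little. On these graphs the degree decides: up to degree $4N-2$ sampling can be exact and fast, and from degree $4N-1$ on the exponent in~\eqref{eq:law} applies to the stationary distribution itself.

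Several earlier results are close. The penalty method of Ceperley and Dewing~\cite{CD} corrects Gaussian noise exactly by a Metropolis test, which amounts to adding a continuously distributed exponential variable. The shift $\sigma^2/2$ and the rate $e^{-\sigma^2/8}$ that appear below are familiar from that method. Seita et al.~\cite{Seita} compute numerically a correction variable that makes Gaussian noise nearly logistic. Ma, Wu and Yang~\cite{MWY} determine how well a prescribed Gaussian mixture can be approximated by a finite one. In our problem no curve is prescribed, since only a ratio of two flip probabilities matters, and speed can be traded for accuracy. Nareddy and Machta~\cite{NM} study logistic spins with a self-interaction and likewise recover detailed balance as it diverges. Godr\`eche and Bray~\cite{GB} and Godr\`eche~\cite{Godreche} found that global balance forces detailed balance on the cubic and honeycomb lattices, for translation-invariant nearest-neighbor rates. Our network bound uses a quantitative version of their observation, proved here without translation invariance. The counting of sign changes~\cite{Karlin} and the link between interpolation and Stieltjes' electrostatics~\cite{Szego} are classical. We know of no earlier lower bound on the slowing down of the Langevin machine.

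Section~\ref{sec:model} defines the machines. Section~\ref{sec:neuron} treats one neuron and Section~\ref{sec:network} interacting systems. Applications follow in Section~\ref{sec:app} and conclusions in Section~\ref{sec:concl}. The derivations are given in the appendices.

\section{Langevin Machine with Finitely Many Noise Levels}\label{sec:model}

\subsection{Update rule}

An \emph{$N$-level machine} picks a neuron $i$ uniformly at random and sets
\begin{equation}\label{eq:update}
z_i'=\Theta\Big[W'_{ii}z_i+\sum_{j\ne i}W'_{ij}z_j+b_i'+\xi+\tilde\eta\Big].
\end{equation}
The weights and biases are arbitrary real numbers, and no symmetry is assumed. The variable $\xi$ takes at most $N$ values and is independent of $\tilde\eta$. Both are redrawn at every update. The values and probabilities of $\xi$ may depend on $i$ and $z_i$. We also allow the update to be skipped with a probability that depends on $i$ and $z_i$, so that neurons may run at different speeds. A sweep consists of as many steps as there are neurons.

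The case $N=1$ contains the $\mathrm{LM}^1$, $\mathrm{LM}^{1\mathrm F}$ and untruncated $\mathrm{LM}^2$ dynamics of~\cite{KP}. A group of $k$ auxiliary binary neurons gives $N\le2^k$, provided that they are redrawn before each update and receive no input from the other neurons $j\neq i$.

\subsection{Error and speed of a neuron}

Let the synaptic drive be $m/\sigma$ with $\sigma>0$, so that $\sigma$ is the noise strength in units of energy. The probabilities of the flips $0\to1$ and $1\to0$ are
\begin{equation}\label{eq:FG}
F(m)=\sum_{j=1}^Np_j\,\Phi\Big(\frac{m-x_j}{\sigma}\Big),\qquad
G(m)=\sum_{j=1}^Nq_j\,\Phi\Big(\frac{y_j-m}{\sigma}\Big),
\end{equation}
with real $x_j,y_j$, with $p_j,q_j\ge0$, and with $\sum p_j,\sum q_j\in(0,1]$. We call such a pair an \emph{$N$-level neuron}. Its activation function is $F/(F+G)=1/(1+e^{-m-E(m)})$, where
\begin{equation}
E(m)=\log\frac{F(m)}{G(m)}-m
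\end{equation}
is the violation of detailed balance. Define $\delta_N(M,T)$ as the infimum of $\max_{|m|\le M}|E(m)|$ over all $N$-level neurons with $F,G\ge1/T$ on $[-M,M]$. From now on,
\[
n:=4N-1 .
\]

\section{Speed Versus Accuracy}\label{sec:neuron}

\subsection{Equilibria of logarithmic charges}

For distinct real numbers $t_1,\dots,t_{2N}$, put
\begin{equation}
g_k(t)=\sum_{l\ne k}\frac{2}{t_l-t_k},\qquad
w_k(t)=\prod_{l\ne k}(t_k-t_l)^{-2},\qquad Z(t)=\sum_{k=1}^{2N}w_k(t).
\end{equation}
We call $t$ an \emph{equilibrium} if
\begin{equation}\label{eq:equil}
g_k(t)=\tfrac12\quad(k\le N),\qquad g_k(t)=-\tfrac12\quad(k>N).
\end{equation}
These are the critical points of
\[
H(t)=-2\sum_{k<l}\log|t_k-t_l|+\frac12\sum_{k>N}t_k-\frac12\sum_{k\le N}t_k .
\]
Thus $2N$ charges repel each other, while a constant force pushes half of them to the right and half to the left.

For each ordering of the charges, $H$ is strictly convex in the gaps between them. Up to translation there is therefore at most one equilibrium per ordering. For the ordering $t_1<\dots<t_{2N}$, every gap has a positive coefficient in the linear part of $H$. Hence $H$ diverges when a gap closes or grows without bound, and an equilibrium exists. We call it the ordered equilibrium. By uniqueness it is reflection symmetric. Let $Z_N$ be the largest value of $Z$ over the finitely many equilibria.

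Summing~\eqref{eq:equil} over the $j<2N$ leftmost charges gives a positive number. For $N\le2$ this leaves only the ordered equilibrium, up to relabeling within each half. Substitution verifies
\begin{align}
N=1:&\quad t=(-2,2), & Z_1&=1/8,\\
N=2:&\quad t=(-6-3\sqrt2,\,-6+3\sqrt2,\,6-3\sqrt2,\,6+3\sqrt2), & Z_2&=1/62208 .
\end{align}

\subsection{The optimal neuron}

\begin{theorem}\label{thm:neuron}
For every fixed $N\ge1$ and $M>0$, the asymptotic law~\eqref{eq:law} holds. In particular,
\[
\delta_1(M,T)\sim\frac{M^3}{384\,(\log T)^3},\qquad
\delta_2(M,T)\sim\frac{3456}{35}\Big(\frac{M}{16\log T}\Big)^7 .
\]
\end{theorem}

The proof is in Appendices~\ref{app:grid} and~\ref{app:law}. The exponent counts sign changes. The defect $F-e^mG$ is the Gaussian smoothing of a function that jumps upward at $2N$ points and does not increase in between. Such a function changes sign at most $4N-1$ times. The constant arises because, for large $\sigma$, the only way to use all these sign changes is a divided difference with $2N$ double nodes. Its coefficients have the required form precisely when the nodes satisfy~\eqref{eq:equil}.

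The construction uses $\sigma^2\sim8\log T$ and places the levels at the charges, shifted by about $\pm\sigma^2/2$. When built from the ordered equilibrium it skips no updates. Skipping is therefore not needed for the exponent, nor for the constant when $N\le2$.

\subsection{Exact neurons for finitely many inputs}

The same count suggests that a neuron can be exact at $4N-1$ inputs. For a symmetric set of inputs this costs essentially no speed, as shown in Appendix~\ref{app:exact}.

\begin{proposition}\label{prop:exact}
Let $a_1>\dots>a_{2N-1}>0$ and $\kappa>0$. There is an $N$-level neuron with $G(m)=F(-m)$ and $\sum p_j=1$ such that
\[
E(m)=0\quad\text{and}\quad F(m)\ge(1-\kappa)\min(1,e^m)\qquad\text{for all }m\in\{0,\pm a_1,\dots,\pm a_{2N-1}\}.
\]
\end{proposition}

\section{Interacting Systems}\label{sec:network}

Let $\Gamma$ be a finite $d$-regular graph, write $s_i=2z_i-1$, and consider
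\begin{equation}
\pi(s)\propto\exp\sum_{\langle i,j\rangle}J_{ij}s_is_j,\qquad |J_{ij}|=K>0 .
\end{equation}
This includes ferromagnets and $\pm J$ spin glasses at any positive temperature. A machine \emph{on $\Gamma$} is one with $W'_{ij}=0$ whenever $i\neq j$ are not adjacent. Let $\rho>0$ be its largest flip probability, over all neurons and configurations. Every neuron then waits on average at least $1/\rho$ sweeps for its next flip. For a distribution $\mu$, let $\varepsilon(\mu)$ be the largest total variation distance between the marginals of $\mu$ and $\pi$ on a ball of radius three. It is at most $\|\mu-\pi\|_{\rm TV}$.

Write $\partial i$ for the set of neighbors of $i$ and $\bar\partial i=\partial i\cup\{i\}$. The graph has \emph{small overlaps} if
\begin{equation}\label{eq:overlap}
|\partial i\cap\bar\partial j|<d/2\qquad\text{for all }i\ne j .
\end{equation}
This holds if $d\ge3$ and the girth is at least five, since the left side is then at most one. It also holds for periodic hypercubic lattices of dimension at least three and side at least four, where the left side is at most two.

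\begin{theorem}\label{thm:network}
Let $N\ge1$, and let $\Gamma$ and $\pi$ be as above.

(a) If $d\le4N-2$, then for every $\kappa>0$ some $N$-level machine on $\Gamma$ satisfies detailed balance for $\pi$ exactly, and each of its flip probabilities is at least $1-\kappa$ times the Metropolis value.

(b) If $d\ge4N-1$ and $\Gamma$ has small overlaps, then every stationary distribution $\mu$ of every $N$-level machine on $\Gamma$ satisfies
\begin{equation}\label{eq:net}
\varepsilon(\mu)\ge c\,\big[\log(e/\rho)\big]^{-(4N-1)} .
\end{equation}
The constant $c>0$ depends only on $N$, $d$ and $K$. For $N=1$ the bound also holds on periodic square lattices of side at least five, for weights of the form $W'_{ij}=\omega_iJ_{ij}$, $j\ne i$.

(c) For all large $T$, some $N$-level machine on $\Gamma$ has all flip probabilities at least $1/T$ and a stationary distribution with $\|\mu-\pi\|_{\rm TV}\le C(\log T)^{-(4N-1)}$. Here $C$ depends on $N$, $K$ and $\Gamma$.
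\end{theorem}

The proof is in Appendix~\ref{app:network}. Part (b) is uniform in the volume and assumes neither reversibility nor homogeneity. It constrains the \emph{fastest} neuron, so a separation of timescales does not help either.

\section{Applications}\label{sec:app}

\subsection{Sign-dependent discrete Langevin machine}

The rule~\eqref{eq:KP} is the one-level neuron with $\sigma=2\lambda_\epsilon/\sqrt\epsilon$ and $x_1=-y_1=2\lambda_\epsilon/\epsilon$. Appendix~\ref{app:KP} shows that
\begin{equation}\label{eq:KPerr}
E(m)=\big(1+o(1)\big)\,\frac{\epsilon^3m^3}{12},\qquad \log T\sim\frac1{2\epsilon}\qquad(\epsilon\to0).
\end{equation}
The machine is thus more accurate than the estimate $\mathcal O(\epsilon m^3)$ indicates. Its error on $[-M,M]$ is asymptotic to $M^3/[96(\log T)^3]$, four times the optimum of Theorem~\ref{thm:neuron}. The remaining factor is gained by moving the triple zero of $E$ to the three Chebyshev nodes.

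\subsection{One auxiliary neuron}

A two-level neuron with $G(m)=F(-m)$ and $\sum p_j=1$ needs only one extra Gaussian threshold unit. The gap between its two levels is the same for $z_i=0$ and $z_i=1$, so a single synapse from that unit supplies it. The unit's bias and its input from $z_i$ set the two probabilities, and $W'_{ii}$ and $b'_i$ absorb the offsets.

By Theorem~\ref{thm:network}(a), one such unit per site, updated just before its parent, gives exact sampling up to degree six. Table~\ref{tab} summarizes the resulting costs.

\begin{table}[h]
\begin{tabular}{lccc}
\toprule
Lattice & $d$ & $N=1$ & $N=2$\\
\midrule
Chain & 2 & exact & exact\\
Honeycomb & 3 & $\exp\Theta(\varepsilon^{-1/3})$ & exact\\
Square (weights $\omega_iJ_{ij}$) & 4 & $\exp\Theta(\varepsilon^{-1/3})$ & exact\\
Cubic & 6 & $\exp\Theta(\varepsilon^{-1/3})$ & exact\\
Four-dimensional hypercubic & 8 & $\exp\Theta(\varepsilon^{-1/3})$ & $\exp\Theta(\varepsilon^{-1/7})$\\
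\bottomrule
\end{tabular}
\caption{Least number of sweeps per flip for error $\varepsilon\to0$, on a fixed and sufficiently large periodic lattice with nearest-neighbor weights. ``Exact'' means zero error at nearly the Metropolis flip rate. In this table $\Theta$ denotes the order of growth.}\label{tab}
\end{table}

\section{Conclusions and Outlook}\label{sec:concl}

With untruncated Gaussian noise, the trade-off of the $\mathrm{LM}^2$ neuron is asymptotically within a factor of four of the best possible. On the lattices of Theorem~\ref{thm:network}(b), no choice of nearest-neighbor weights avoids its exponential slowing down. The effective remedy is a small amount of discrete noise, and the exact exchange rate is four powers of $\log T$, or four neighbors, per level.

The lower bounds concern the equilibrium of a single machine of the form~\eqref{eq:update}. They do not cover truncated noise, extrapolation across runs with different $\epsilon$, or the continuous Ornstein--Uhlenbeck dynamics of~\cite{KP}. We have not determined which equilibrium attains $Z_N$ for $N\ge3$. It also remains open whether~\eqref{eq:net} survives long-range weights, or arbitrary weights on the square lattice, where irreversible dynamics with the Ising stationary state exist~\cite{Godreche}.

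\appendix

\section{Lower bound on a grid of inputs}\label{app:grid}

In all appendices, $c$ and $C$ are positive constants that may change from line to line and do not depend on the parameters of the neuron.

\subsection{Sign changes of the defect}

Let $\varphi_\sigma$ be the density of $\sigma\tilde\eta$, and put
\[
S(v)=\sum_jp_j\mathbf 1[v>x_j],\qquad U(v)=e^{v-\sigma^2/2}\sum_jq_j\mathbf 1[v<y_j+\sigma^2].
\]
Completing the square gives
\begin{equation}\label{eq:conv}
F=\varphi_\sigma*S,\qquad e^mG=\varphi_\sigma*U,\qquad R:=F-e^mG=\varphi_\sigma*D,\quad D:=S-U .
\end{equation}
Call the $2N$ numbers $x_j$ and $y_j+\sigma^2$ the \emph{knots}, and list them as $\tau_1\le\dots\le\tau_{2N}$. We have $D\le0$ to the left of $\tau_1$ and $D\ge0$ to the right of $\tau_{2N}$. Between consecutive knots, $D=a-be^v$ with $a,b\ge0$. So there is $\tau_k'\in[\tau_k,\tau_{k+1}]$ with $D\ge0$ on $(\tau_k,\tau'_k)$ and $D\le0$ on $(\tau'_k,\tau_{k+1})$.

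Let $v_1,\dots,v_n$ list all $\tau_k$ and $\tau'_k$, with multiplicity. Away from the knots,
\begin{equation}\label{eq:sign}
D(v)\prod_{l=1}^n(v-v_l)\ge0,\qquad |D(v)|\ge\big(1-e^{-\min_l|v-v_l|}\big)S(v).
\end{equation}
The second inequality is trivial where $S$ or $U$ vanishes. Elsewhere on $(\tau_k,\tau_{k+1})$, the ratio $U/S$ is a multiple of $e^v$. It is at most $e^{v-\tau_k'}$ to the left of $\tau_k'$ and at least $e^{v-\tau_k'}$ to the right, which gives the claim.

\subsection{Error versus noise strength}

\begin{lemma}\label{lem:grid}
Fix $N$, $m_0$ and $\Delta>0$. Put $m_r=m_0+r\Delta$ and $\delta=\max_{0\le r\le n}|E(m_r)|$.

(i) Every $N$-level neuron satisfies $\delta\ge c(1+\sigma^2)^{-n}$.

(ii) Along any sequence of neurons with $\delta\to0$ and $\delta\sigma^{2n}$ bounded, we have $\sigma\to\infty$, all knots stay within a bounded distance of $x_1$, and $\liminf x_1/\sigma^2>0$.
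\end{lemma}

\begin{proof}
We may assume $\delta\le1$. The constraints on $\sum p_j$ and $\sum q_j$ will not be used, so we rescale all $p_j,q_j$ by a common factor to get $F(m_0)=1$. As $F$ increases and $G$ decreases, $1\le F(m_r)\le e^{n\Delta+2}$. Hence
\begin{equation}\label{eq:apriori}
c\le F(m_r),G(m_r)\le C,\qquad |R(m_r)|\le C\delta\qquad(0\le r\le n).
\end{equation}

\emph{Small $\sigma$.} Suppose that $\sigma\to0$ and $\delta\to0$ along a sequence. Pass to a subsequence with $x_j\to\bar x_j$ and $y_j\to\bar y_j$ in $[-\infty,\infty]$. Let $f_j$ be the $j$th term of $F$, and let $r<n$.
\begin{itemize}
\item If $\bar x_j<m_r$, then $f_j(m_{r+1})-f_j(m_r)\to0$.
\item If $\bar x_j>m_r$, then $u=(m_r-x_j)/\sigma\to-\infty$. By~\eqref{eq:apriori}, $f_j(m_r)\le C\,\Phi(u)/\Phi(u+\Delta/\sigma)\to0$.
\end{itemize}
Consider the $n$ closed cells $[m_r,m_{r+1}]$, with the first extended to $-\infty$ and the last to $+\infty$. The two observations show that $f_j(m_{r+1})-f_j(m_r)\to0$ unless the corresponding cell contains $\bar x_j$. The mirror statements hold for the terms of $G$. Since $\log(F/G)$ grows by $\Delta+o(1)$ from $m_r$ to $m_{r+1}$, every cell contains one of the $2N$ limit points.

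Now $F(m_0)=1$ forces some $\bar x_j\le m_0$, and likewise some $\bar y_j\ge m_n$. These two points lie in one cell each, and the others lie in at most two. At most $2+2(2N-2)=n-1$ cells are covered, a contradiction. Thus there is $\sigma_0>0$ such that $\delta\ge c$ whenever $\sigma\le\sigma_0$.

\emph{The case $\sigma\ge\sigma_0$.} Put
\[
X(v)=e^{\Delta(v-m_0)/\sigma^2},\qquad P(v)=\prod_{l=1}^n\frac{X(v)-X(v_l)}{1+X(v_l)} .
\]
As a polynomial in $X$, the function $P$ has degree $n$ and coefficients of total absolute value at most one. Also
\begin{equation}\label{eq:tilt}
X(v)^r\varphi_\sigma(v-m_0)=e^{r^2\Delta^2/2\sigma^2}\varphi_\sigma(v-m_r)\qquad(r\in\mathbb Z).
\end{equation}
By~\eqref{eq:sign}, $PD\ge0$. Therefore~\eqref{eq:conv} and~\eqref{eq:apriori} give
\begin{equation}\label{eq:dual}
\int|P|\,|D|\,\varphi_\sigma(v-m_0)\,dv=\int PD\,\varphi_\sigma(v-m_0)\,dv\le C\delta .
\end{equation}

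Let $\nu$ be the probability measure $\varphi_\sigma(v-m_0)S(v)\,dv$. By~\eqref{eq:tilt} with $r=\pm1$, we have $\int X^{\pm1}d\nu\le C$. Markov's inequality gives a constant $L$ such that the interval $I=\{|v-m_0|\le L\sigma^2\}$ has $\nu(I)\ge1/2$.

Since $S$ is nondecreasing, $1=F(m_0)\ge S(v)\Phi((m_0-v)/\sigma)$. Mills' inequality $\Phi'(u)/\Phi(-u)\le1+u_+$ then yields
\begin{equation}\label{eq:density}
\frac{d\nu}{dv}\le\frac1\sigma+\frac{(v-m_0)_+}{\sigma^2} .
\end{equation}
On $I$ this is at most $L+1/\sigma_0$. Remove from $I$ all points within $[8n(L+1/\sigma_0)]^{-1}$ of some $v_l$. The remaining set $I'$ has $\nu(I')\ge1/4$, and $|D|\ge cS$ on it by~\eqref{eq:sign}. For $v\in I$ we have $X(v)\ge e^{-\Delta L}$, so
\[
\frac{|X(v)-X(v_l)|}{1+X(v_l)}\ge e^{-\Delta L}\tanh\frac{\Delta|v-v_l|}{2\sigma^2}\ge c\,\frac{\min(\sigma^2,|v-v_l|)}{\sigma^2}.
\]
Inserting these bounds into~\eqref{eq:dual} gives
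\begin{equation}\label{eq:key}
\int_{I'}\prod_{l=1}^n\min(\sigma^2,|v-v_l|)\,d\nu\le C\delta\sigma^{2n}.
\end{equation}
Every factor is at least $c$ on $I'$. This proves (i).

In the setting of (ii), part (i) gives $\sigma\to\infty$. By Markov's inequality, the product in~\eqref{eq:key} is bounded on a subset $I''\subset I'$ with $\nu(I'')\ge1/8$. Each factor is then bounded, so eventually $|v-v_l|\le C$ for all $v\in I''$ and all $l$. Hence the knots and $I''$ lie in $[x_1-C,x_1+C]$. Finally~\eqref{eq:density} gives $1/8\le C(x_1)_+/\sigma^2+o(1)$.
\end{proof}

\subsection{Noise strength versus flip probability}

\begin{lemma}\label{lem:speed}
If $F,G\ge1/T$ on an interval of length $l$, and $|E|\le\delta$ at its endpoints, then $\sigma(1-2\delta/l)\le\sqrt{8\log T}$.
\end{lemma}

\begin{proof}
Write $F(m)=\langle S(m+\sigma\tilde\eta)\rangle$. Then $a:=\sigma F'/F=\langle\tilde\eta S\rangle/\langle S\rangle$. Jensen's inequality and $S\le1$ give $e^{a^2}\le\langle e^{a\tilde\eta}S\rangle/F\le Te^{a^2/2}$. Thus $a\le\sqrt{2\log T}$, and the same bound holds for $-\sigma G'/G$. The function $\log(F/G)$ grows by at least $l-2\delta$ across the interval, with slope at most $\sqrt{8\log T}/\sigma$.
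\end{proof}

\section{Derivation of the asymptotic law}\label{app:law}

\subsection{Rescaled neuron}

Put $\gamma=1/\sigma^2$. For $j\le N$, parametrize the neuron by
\begin{align}
x_j&=\theta\sigma^2+t_j, & p_j&=\beta\alpha_je^{\theta t_j},\nonumber\\
y_j&=(\theta-1)\sigma^2+t_{N+j}, & q_j&=\beta\alpha_{N+j}e^{(\theta-1)t_{N+j}+(1/2-\theta)\sigma^2},\label{eq:param}
\end{align}
where $\beta>0$, $\alpha_k\ge0$ and $\sum_k\alpha_k=1$. Define
\begin{align*}
A_\gamma(\zeta)&=\sum_{k\le N}\alpha_ke^{\theta t_k}\int_{t_k}^\infty e^{(\zeta-\theta)u-\gamma u^2/2}\,du,\\
B_\gamma(\zeta)&=\sum_{k>N}\alpha_ke^{(\theta-1)t_k}\int_{-\infty}^{t_k}e^{(\zeta+1-\theta)u-\gamma u^2/2}\,du .
\end{align*}
Substituting $v=\theta\sigma^2+u$ in~\eqref{eq:conv} shows that $F(m)$ and $e^mG(m)$ equal $A_\gamma(\gamma m)$ and $B_\gamma(\gamma m)$ times the common factor $\beta\varphi_\sigma(\theta\sigma^2-m)$. Hence
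\begin{equation}
E(m)=\mathcal E_\gamma(\gamma m),\qquad\mathcal E_\gamma:=\log(A_\gamma/B_\gamma).
\end{equation}
For $0<\theta<1$, the functions $A_\gamma,B_\gamma$ are analytic in the disc $|\zeta|<\min(\theta,1-\theta)$. By dominated convergence, they and their first derivatives in $(\alpha,t,\theta)$ are jointly continuous in all variables, including at $\gamma=0$. There
\[
A_0(\zeta)=\frac{\sum_{k\le N}\alpha_ke^{\zeta t_k}}{\theta-\zeta},\qquad
B_0(\zeta)=\frac{\sum_{k>N}\alpha_ke^{\zeta t_k}}{1-\theta+\zeta}.
\]

\subsection{Evaluation for $\gamma=0$}

\begin{lemma}\label{lem:limit}
Let $0<\theta<1$. Then $A_0-B_0=\mathcal O(\zeta^n)$ if and only if $\theta=1/2$, $t$ is an equilibrium, and $\alpha_k=w_k(t)/Z(t)$. In that case
\begin{equation}\label{eq:E0}
\mathcal E_0(\zeta)=\frac{4\,\zeta^n}{n!\,Z(t)}+\mathcal O(\zeta^{n+1}).
\end{equation}
\end{lemma}

\begin{proof}
Put $e_k=1-\theta$ for $k\le N$ and $e_k=-\theta$ for $k>N$, and define
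\[
\ell(f)=\sum_k\alpha_k\big[f'(t_k)+e_kf(t_k)\big].
\]
Then
\begin{equation}\label{eq:ell}
(\theta-\zeta)(1-\theta+\zeta)(A_0-B_0)(\zeta)=\ell(u\mapsto e^{\zeta u}).
\end{equation}
So $A_0-B_0=\mathcal O(\zeta^n)$ means that $\ell$ vanishes on polynomials of degree less than $n$.

Assume this. If the $t_k$ with $\alpha_k>0$ took at most $2N-1$ distinct values, Hermite interpolation would give $f$ of degree at most $4N-3$ with $f=0$ and $f'=1$ at all of them. Then $\ell(f)=1$, which is impossible. Hence all $\alpha_k>0$ and the $t_k$ are distinct.

For distinct nodes, the sum of the residues of $f(u)/\prod_k(u-t_k)^2$ is
\[
\ell_t(f)=\sum_kw_k\big[f'(t_k)+g_kf(t_k)\big].
\]
If $\deg f\le n$, this equals the coefficient of $u^n$ in $f$. The $4N$ numbers $f(t_k),f'(t_k)$ are coordinates on these polynomials. Consequently, any linear combination of them that vanishes in degree less than $n$ is a multiple of $\ell_t$. This gives $\alpha_k=w_k/Z$ and $e_k=g_k$. Since $\sum_kg_k=0$, we get $\theta=1/2$ and~\eqref{eq:equil}.

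Conversely, these conditions give $\ell=\ell_t/Z$. By~\eqref{eq:ell}, $A_0-B_0=4\zeta^n/(n!Z)+\mathcal O(\zeta^{n+1})$. Finally $A_0(0)+B_0(0)=2\sum\alpha_k=2$, so $A_0(0)=B_0(0)=1$ and~\eqref{eq:E0} follows.
\end{proof}

\subsection{Lower bound in Theorem~\ref{thm:neuron}}

Take a sequence $T\to\infty$ and admissible neurons with errors $\delta=\max_{|m|\le M}|E|$. We may assume that $\delta(\log T)^n$ converges to a finite limit. Lemma~\ref{lem:speed} gives
\begin{equation}\label{eq:sigmaT}
\sigma^2\le(8+o(1))\log T ,
\end{equation}
so $\delta\sigma^{2n}$ is bounded.

Apply Lemma~\ref{lem:grid}(ii) with $m_0=-M$ and $\Delta=2M/n$, and choose $\theta=x_1/\sigma^2$ in~\eqref{eq:param}. Then $\gamma\to0$, the $t_k$ are bounded, and $\liminf\theta>0$. The reflected neuron $(G(-m),F(-m))$ has the same error, with $-y_1$ in place of $x_1$. Applying the lemma to it gives $\liminf(1-\theta)>0$. Pass to a subsequence on which $(\alpha,t,\theta)$ converges.

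As $E(0)\to0$, the limits satisfy $A_0(0)=B_0(0)$, and this value is positive because $\sum\alpha_k=1$. Hence $\mathcal E_\gamma\to\mathcal E_0$ uniformly on a complex disc around zero, together with all derivatives.

For $j\ge1$, take the $j$th divided difference of $\mathcal E_\gamma$ at the points $\gamma M\cos(r\pi/j)$, $r=0,\dots,j$. Its coefficients alternate in sign. Applying it to the Chebyshev polynomial of $[-\gamma M,\gamma M]$ shows that their absolute values sum to $2^{j-1}(\gamma M)^{-j}$. By the mean value theorem for divided differences,
\begin{equation}\label{eq:cheb}
\frac{|\mathcal E_0^{(j)}(0)|}{j!}\le\liminf\;2^{j-1}\Big(\frac{\sigma^2}{M}\Big)^j\delta .
\end{equation}
The right side vanishes for $j<n$, so Lemma~\ref{lem:limit} applies. For $j=n$, equations~\eqref{eq:E0}, \eqref{eq:sigmaT} and~\eqref{eq:cheb}, with $Z(t)\le Z_N$, give
\[
\lim\delta(\log T)^n\ge\frac{4}{n!\,Z_N}\,2^{1-n}\Big(\frac M8\Big)^n=\frac{8}{n!\,Z_N}\Big(\frac M{16}\Big)^n .
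\]

\subsection{Upper bound in Theorem~\ref{thm:neuron}}

Fix an equilibrium $t^*$ with $\sum t_k^*=0$, and write $Z=Z(t^*)$. Let $\hat m_1,\dots,\hat m_n$ be the zeros of the $n$th Chebyshev polynomial of $[-M,M]$. For the $4N+1$ unknowns $(\alpha,t,\theta)$, impose the $4N+1$ equations
\begin{equation}\label{eq:system}
(A_\gamma-B_\gamma)[\gamma\hat m_1,\dots,\gamma\hat m_j]=0\quad(1\le j\le n),\qquad\sum t_k=0,\qquad\sum\alpha_k=1 .
\end{equation}
The brackets denote divided differences. By Cauchy's formula, these and their derivatives in the unknowns extend continuously to $\gamma=0$, where they become the first $n$ Taylor coefficients. Lemma~\ref{lem:limit} provides the solution $(w(t^*)/Z,t^*,1/2)$ at $\gamma=0$.

We check that the Jacobian there is invertible. Let $(\dot\alpha,\dot t,\dot\theta)$ lie in its kernel. By~\eqref{eq:ell}, the variation $\dot\ell$ vanishes on polynomials of degree less than $n$. So does the variation of $\ell_t$ along $\dot t$, since $\ell_t$ vanishes on them for every $t$. In the difference the terms with $\dot t_kf''(t_k)$ cancel, and what remains is
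\[
\dot\ell(f)-\frac{\dot\ell_t(f)}{Z}=\sum_k\Big(\dot\alpha_k-\frac{\dot w_k}{Z}\Big)\big[f'(t_k)+g_kf(t_k)\big]-\sum_k\alpha_k(\dot\theta+\dot g_k)f(t_k).
\]
As in Lemma~\ref{lem:limit}, this is a multiple $b\,\ell$. Comparing coefficients gives $\dot\alpha_k-\dot w_k/Z=b\alpha_k$ and $\dot g_k=-\dot\theta$. Since $\sum\dot g_k=0$, we have $\dot\theta=0$. Then
\[
0=\sum_k\dot t_k\dot g_k=2\sum_{k<l}\frac{(\dot t_k-\dot t_l)^2}{(t_k-t_l)^2},
\]
and $\sum\dot t_k=0$ gives $\dot t=0$. Thus $\dot\alpha=b\alpha$, and $\sum\dot\alpha_k=0$ gives $\dot\alpha=0$.

By the implicit function theorem, \eqref{eq:system} has a locally unique solution for small $\gamma>0$, which tends to the one at $\gamma=0$. In particular all $\alpha_k>0$. The resulting neuron has $E(\hat m_r)=0$ for all $r$. The interpolation remainder formula, \eqref{eq:E0}, and $\max_{|m|\le M}\prod_r|m-\hat m_r|=2^{1-n}M^n$ give
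\[
\max_{|m|\le M}|E(m)|\le\Big(\frac4{n!\,Z}+o(1)\Big)2^{1-n}\Big(\frac M{\sigma^2}\Big)^n .
\]

Choose $\beta$ so that the larger of $\sum p_j$ and $\sum q_j$ equals one. Since $\theta\to1/2$, all $p_j,q_j$ are $e^{-o(\sigma^2)}$, and $x_j$ and $-y_j$ are $(1/2+o(1))\sigma^2$. Hence $F,G\ge e^{-(1/8+o(1))\sigma^2}$ on $[-M,M]$. For any fixed $\kappa\in(0,8)$, the choice $\sigma^2=(8-\kappa)\log T$ is therefore admissible for large $T$. Taking $Z=Z_N$ and letting $\kappa\to0$ completes the proof of Theorem~\ref{thm:neuron}.

For the ordered equilibrium, consider the reflection $(\alpha_k,t_k,\theta)\mapsto(\alpha_{2N+1-k},-t_{2N+1-k},1-\theta)$. It exchanges $A_\gamma(\zeta)$ and $B_\gamma(-\zeta)$, so it maps solutions of~\eqref{eq:system} to solutions. By local uniqueness it fixes ours. Thus $G(m)=F(-m)$ and $\sum p_j=\sum q_j=1$, and no update is skipped.

\subsection{The original parameters}\label{app:KP}

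The rule~\eqref{eq:KP} has $\theta=1/2$, $\alpha_1=\alpha_2$ and $t_1=-t_2=2\lambda_\epsilon(1-\lambda_\epsilon)/\epsilon$. The expansion $\lambda_\epsilon=1+\epsilon+\mathcal O(\epsilon^2)$ gives $t_1\to-2$ and $\gamma\sim\epsilon/4$. Hence $\mathcal E_\gamma\to\mathcal E_0=16\zeta^3/3+\cdots$ by Lemma~\ref{lem:limit}. Moreover $E$ is odd, and $E'(0)=0$ by the definition of $\lambda_\epsilon$. This gives the first relation in~\eqref{eq:KPerr}. The second is the Gaussian tail estimate.

\section{Derivation of the exact neuron}\label{app:exact}

We prove Proposition~\ref{prop:exact}. Put $u_r^*=e^{-a_r}$. Choose a closed ball around $u^*\in\mathbb R^{2N-1}$ on which $0<u_1<\dots<u_{2N-1}<1$, and set $u_0=0$, $u_{2N}=1$. For $u$ in the ball and $1\le j\le N$, define
\[
p_j=u_{2j}-u_{2j-2},\qquad x_j=-a_{2j-1}-\sigma\,\Phi^{-1}\Big(\frac{u_{2j-1}-u_{2j-2}}{p_j}\Big),\qquad q_j=p_j,\qquad y_j=-x_j .
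\]
Then $\sum p_j=1$ and $G(m)=F(-m)$.

Let $\sigma\to0$. The $j$th term of $F$ equals $u_{2j-1}-u_{2j-2}$ at $m=-a_{2j-1}$. It tends to zero at smaller $m$ and to $p_j$ at larger $m$. So, uniformly on the ball, $F(-a_r)\to u_r$ for all $r$ and $F(m)\to1$ for $m\ge0$. The continuous map $\Psi_\sigma(u)_r=F(-a_r)/F(a_r)$ therefore tends uniformly to the identity.

For small $\sigma$, the map $u\mapsto u^*+u-\Psi_\sigma(u)$ sends the ball into itself. Brouwer's theorem gives $u$ with $\Psi_\sigma(u)=u^*$, that is, $E(-a_r)=0$. Since $E$ is odd, it also vanishes at $0$ and at $a_r$. As $\sigma\to0$ these solutions tend to $u^*$, so $F(m)\to\min(1,e^m)$ at all the given inputs. \qed

\section{Derivation of the results for interacting systems}\label{app:network}

Under $\pi$, the conditional log-odds of $s_i=1$ are $m=2\sum_{a\in\partial i}J_{ia}s_a$. With $\chi_a=(1+s_a\operatorname{sgn}J_{ia})/2\in\{0,1\}$ and $|\chi|=\sum_a\chi_a$, this reads
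\[
m=2K(2|\chi|-d),\qquad|m|\le M:=2Kd .
\]

\subsection{Constructions}

The input takes $\lceil d/2\rceil$ positive values, which is at most $2N-1$ if $d\le4N-2$. Using the neuron of Proposition~\ref{prop:exact} at every site proves part (a).

For part (c), use a neuron from Theorem~\ref{thm:neuron} with error $\delta\le C(\log T)^{-n}$. Compare the flip probabilities $(F,G)$ with the rates $(F,e^{-m}F)$, which are reversible for $\pi$. Corresponding rates differ by factors in $[e^{-\delta},e^\delta]$.

By the Markov chain tree theorem~\cite{AT}, the stationary probability of a state of a finite irreducible chain is proportional to the sum, over spanning trees directed toward it, of the product of the rates on the tree. Each tree has fewer than $2^{|\Gamma|}$ edges. Thus $|\log(\mu(s)/\pi(s))|\le2^{|\Gamma|+1}\delta$, which proves (c).

\subsection{From global balance to detailed balance}

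We turn to part (b). Constants now depend only on $N$, $d$ and $K$, and we write $\varepsilon=\varepsilon(\mu)$. Let $c_j(s)$ be the flip probability of neuron $j$, and let $s^j$ be $s$ with spin $j$ flipped. The function
\[
r_j(s)=c_j(s^j)\frac{\pi(s^j)}{\pi(s)}-c_j(s)
\]
depends only on the spins in $\bar\partial j$.

Fix a neuron $i$ with $\max_sc_i(s)=\rho$. Write its two flip probabilities as $\hat F(h)$ and $\hat G(h)$. They have the form~\eqref{eq:FG} with unit noise strength, and $h=\sum_{a\in\partial i}\omega_a'\chi_a$ for some real numbers $\omega'_a$. Put $R(\chi)=\hat F(h)-e^m\hat G(h)$. Then $r_i=-R$ when $s_i=-1$, and $r_i=e^{-m}R$ when $s_i=1$.

\begin{lemma}\label{lem:balance}
Under the assumptions of Theorem~\ref{thm:network}(b), $\max_\chi|R(\chi)|\le C\rho\varepsilon$.
\end{lemma}

\begin{proof}
Assume first~\eqref{eq:overlap}, and put $k=\lceil d/2\rceil$. Take any $\mathcal A\subset\partial i$ with $k$ elements. No $\bar\partial j$ with $j\ne i$ contains $\mathcal A$. Let $\mathcal B$ be the ball of radius two around $i$, fix a configuration $\bar s$ on $\mathcal B\setminus\mathcal A$, and define
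\[
f(s)=\frac{\mathbf 1[s_{\mathcal B\setminus\mathcal A}=\bar s]}{\pi(s_{\mathcal B})}\prod_{a\in\mathcal A}s_a,\qquad
Q(s)=\sum_{j\in\mathcal B}c_j(s)\big[f(s^j)-f(s)\big].
\]
Here $\pi(s_{\mathcal B})\ge(1+e^M)^{-|\mathcal B|}$ is the marginal probability. Thus $|Q|\le C\rho$, and $Q$ depends only on the ball of radius three. Stationarity gives $\langle Q\rangle_\mu=0$, so $|\langle Q\rangle_\pi|\le C\rho\varepsilon$.

On the other hand,
\[
\langle Q\rangle_\pi=\sum_{j\in\mathcal B}\langle r_jf\rangle_\pi,\qquad
\langle r_jf\rangle_\pi=\sum_{s_{\mathcal A}}\Big(\prod_{a\in\mathcal A}s_a\Big)\big\langle r_j\,\big|\,s_{\mathcal B}=(s_{\mathcal A},\bar s)\big\rangle_\pi .
\]
For $j\ne i$, pick $a\in\mathcal A\setminus\bar\partial j$. The function $r_j$ does not depend on $s_a$. Neither does the conditional law of the spins outside $\mathcal B$, because $\partial a\subset\mathcal B$. The sum over $s_a$ therefore vanishes, and only $j=i$ contributes. Varying $\mathcal A$ and $\bar s$, we find that every mixed difference of order $k$ of $R$, and of $e^{-m}R$, is at most $C\rho\varepsilon$ in absolute value.

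It remains to show that the linear map from $R$ to these differences is injective. It depends only on $d$ and $K$, so it then has a left inverse of norm at most $C$.

If all the differences vanish, $R$ and $e^{-m}R$ are multilinear polynomials in $\chi$ of degree less than $k$. Write $R=\sum_{|\mathcal S|<k}R_{\mathcal S}\chi^{\mathcal S}$, where $\chi^{\mathcal S}=\prod_{a\in\mathcal S}\chi_a$. We have $e^{-m}=e^M\prod_a(1+b\chi_a)$ with $b=e^{-4K}-1\notin\{0,-1\}$. For any $\mathcal U\subset\partial i$, the coefficient of $\chi^{\mathcal U}$ in $e^{-m}R$ is
\[
e^Mb^{|\mathcal U|}\tilde R(\mathbf 1_{\mathcal U}),\qquad\tilde R:=\sum_{|\mathcal S|<k}R_{\mathcal S}(1+1/b)^{|\mathcal S|}\chi^{\mathcal S}.
\]
So $\tilde R$ vanishes at every point with at least $k$ ones. As $d-k\ge k-1$, this includes all points with at most $k-1$ zeros. Expand $\tilde R$, which has degree at most $k-1$, in the variables $1-\chi_a$. Induction on the degree of the monomials shows that all coefficients vanish. Hence $R=0$.

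On the square lattice take $k=2$, and let $\mathcal A$ be a pair of opposite neighbors of $i$. For side at least five, no other $\bar\partial j$ contains it. With the stated weights, $R$ depends only on $|\chi|$, so this one pair controls all mixed differences of order two. Since $d-k\ge k-1$ still holds, the rest of the argument is unchanged.
\end{proof}

\subsection{Reduction to one neuron}

We may assume that $\varepsilon$ is below a small constant, since otherwise~\eqref{eq:net} is trivial. At a drive $h$ where $\hat F$ or $\hat G$ equals $\rho$, Lemma~\ref{lem:balance} shows that both are at least $\frac12e^{-M}\rho$. At any other configuration, monotonicity keeps one of them above this value. The lemma then makes the other at least $\frac14e^{-2M}\rho$. Therefore, at every configuration,
\begin{equation}\label{eq:final}
\hat F(h),\hat G(h)\ge c\rho,\qquad\Big|\log\frac{\hat F(h)}{\hat G(h)}-m\Big|\le\delta:=C\varepsilon .
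\end{equation}

Let $\bar\omega$ be the mean of the $\omega'_a$. The average of $h$ over the configurations with $|\chi|=r$ is $r\bar\omega$, so this value lies between two drives that belong to the same input $m_r=2K(2r-d)$. Since $\hat F$ increases and $\hat G$ decreases, \eqref{eq:final} also holds for $h=r\bar\omega$ and $m=m_r$. For $\delta\le K$ this forces $\bar\omega>0$.

The substitution $h=(m+M)\bar\omega/(4K)$ now defines an $N$-level neuron with $\sigma=4K/\bar\omega$. It has $F,G\ge c\rho$ on $[-M,M]$, and $|E(m_r)|\le\delta$ for $r=0,\dots,d$. Lemma~\ref{lem:speed} gives $\sigma^2\le C\log(e/\rho)$. Since $d\ge n$, Lemma~\ref{lem:grid}(i) applies with $\Delta=4K$ and yields
\[
C\varepsilon=\delta\ge c(1+\sigma^2)^{-n}\ge c\,[\log(e/\rho)]^{-n}.
\]
This proves part (b) and completes the proof of Theorem~\ref{thm:network}. \qed

\end{document}
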